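# The Optimal Complexity of Nonconvex Decentralized Stochastic Multilevel Optimization under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharp complexity results for stochastic hierarchical optimization stop at two levels, and they rely on strong convexity and finite variance. Learning pipelines often have more levels, nonconvex losses and heavy-tailed gradients. We determine the optimal dependence on the accuracy for any number $m$ of levels. The lower levels need only satisfy the Polyak–Łojasiewicz condition. They may have many minimizers, provided that ties do not matter to the level above.

If the gradient noise has a bounded $s$-th moment, with $s\in(1,2]$, then finding an $\epsilon$-stationary point takes
$$\Theta\big(\epsilon^{-2-ms/(s-1)}\big)$$
stochastic gradients. For finite variance this is $\Theta(\epsilon^{-2m-2})$. Each order of smoothness of the noise cancels one level, and at order $m$ the finite-variance complexity falls to $\Theta(\epsilon^{-3})$.

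The bounds match for each level separately, with no logarithmic gap. They are attained by a single-loop, clipping-free, first-order algorithm with linear speedup over a network. The lower bounds hold for all randomized algorithms.

## 1 Introduction

A multilevel optimization problem is a sequence of minimization problems in which each level anticipates the optimal response of the levels below it. With two levels it models hyperparameter optimization and meta-learning. Further levels appear when such tasks are combined, for example when one tunes the hyperparameters of an adversarially trained model [15, 16]. The data are often spread over workers that can only talk to their neighbors.

The one-level and two-level cases are now well understood under finite variance. One level needs $\Theta(\epsilon^{-4})$ stochastic gradients [2]. Two levels, with a strongly convex lower level, need $\Theta(\epsilon^{-6})$ [4, 6–9]. Zhang, Zhang, Liang and Gao [1] introduced a more realistic two-level setting with a network, heavy-tailed noise and a Polyak–Łojasiewicz (PL) lower level. Their normalized variance-reduced method takes $O(\epsilon^{-5s/(2(s-1))})$ iterations. They note that reaching the single-level variance-reduced rate is open.

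These results leave a basic question unanswered: what does each additional level cost, and when can variance reduction remove that cost? For compositions of expectations, the exponent does not grow with the depth [18, 19]. For nested minimization with three or more levels, we know of no lower bound beyond the two-level one, and no optimal method that uses only gradients. There are three obstacles.

1. **The hypergradient involves derivatives of order $m$.** With PL lower levels, the Hessians that implicit differentiation would invert may also be singular.
2. **The errors of different levels feed into each other.** Under heavy-tailed noise they cannot be controlled through second moments.
3. **A hard instance must hide information beneath every level.** Its oracle must remain unbiased, including at points far from the optimal responses.

We overcome all three. The table gives the optimal exponent of $1/\epsilon$ for finite variance, when the bottom-level gradient noise has $\nu$ well-behaved derivatives. Section 4.2 gives the general formula.

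| Levels | $\nu=0$ | $\nu=1$ | $\nu=2$ | $\nu=3$ |
|---|---|---|---|---|
| $1$ | 4 | 3 | | |
| $2$ | 6 | 4 | 3 | |
| $3$ | **8** | **6** | **4** | **3** |
| $m\ge4$ | $\mathbf{2m+2}$ | $\mathbf{2m}$ | $\mathbf{2m-2}$ | $\mathbf{2m-4}$ |

## 2 Related Work

### 2.1 Stochastic Bilevel and Multilevel Optimization

For a strongly convex lower level, Kwon, Kwon and Lyu [4] proved the rate $\epsilon^{-6}$, and $\epsilon^{-4}$ with smooth samples. Their matching lower bounds use an oracle that is unbiased only near the lower-level solution. Chen et al. [5] used high-order differences to obtain $\tilde O(\epsilon^{-4-2/p})$ under $p$-th order smoothness. Lower bounds for globally unbiased oracles followed: $\epsilon^{-6}$ in [6, 8] and $\epsilon^{-4-2/p}$ in [7, 9]. These are the closest results to ours. With Lipschitz sample Hessians, finite differences attain $\epsilon^{-3}$ [10].

PL lower levels are treated by penalty methods in [1, 11, 12]. Xiao, Lu and Chen [13] instead compute a multiplier by least squares. We use that idea, together with the joint update of variables and multipliers from [14].

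For deeper problems, Sato, Tanaka and Takeda [15] differentiate through unrolled gradient steps. Giovannelli, Kent and Vicente [16] analyze a stochastic trilevel method based on third derivatives. Jiao, Yang and Huang [17] study a federated soft formulation.

### 2.2 Stochastic Optimization under Heavy-Tailed Noise

For one level, the optimal rate is $\epsilon^{-(3s-2)/(s-1)}$ [20], and normalization attains it without clipping [21]. Smooth samples improve it to $\epsilon^{-(2s-1)/(s-1)}$ [22, 23]. Wang, Liu and Luo [24] obtain linear speedup on networks.

Our descent argument extends that of [1], which tracks function-value gaps under normalized steps. Our lower bound builds on chain constructions [3], on links revealed with small probability [2], and on the idea of hiding the chain in a lower level [4, 6–9].

## 3 Problem Setup

### 3.1 Problem Definition

Level $j\in\{1,\dots,m\}$ controls $x_j\in\mathbb R^{d_j}$. Write $x=(x_1,\dots,x_m)$ and $y=(x_2,\dots,x_m)$. There are $K$ workers, and the loss of level $j$ is
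$$f_j(x)=\frac1K\sum_{k=1}^K f_j^{(k)}(x),\qquad f_j^{(k)}(x)=\mathbb E[f_j^{(k)}(x;\xi)].$$

Reduced losses $F_l$ and response sets $Y_l$ are defined from the bottom up. Put $F_m=f_m$ and, for $l=m,\dots,2$,
$$Y_l(x_{<l})=\big\{x_{\ge l}:\ x_l\in\arg\min F_l(x_{<l},\cdot),\ \ x_{>l}\in Y_{l+1}(x_{\le l})\big\},$$
$$F_{l-1}(x_{<l})=\inf_{x_{\ge l}\in Y_l(x_{<l})}f_{l-1}(x).$$
The condition on $x_{>l}$ is omitted when $l=m$. The hyper-objective is $\Phi=F_1$. We seek $\hat x_1$ with $\mathbb E\|\nabla\Phi(\hat x_1)\|\le\epsilon$.

Each worker has an independent sequence of i.i.d. samples for each level. A *query* evaluates one sampled gradient at one point. Samples may be reused.

### 3.2 Lagrangian Reformulation

We repeatedly replace the lower levels by their stationarity equations. Put $z_m=x_m$ and $L_m=f_m$, and write $S_l=\nabla_{z_l}L_l$. For $l=m-1,\dots,1$, introduce a multiplier $v_l$ with the dimension of $z_{l+1}$, and set
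$$z_l=(x_l,z_{l+1},v_l),\qquad L_l(x_{<l},z_l)=f_l(x)+\langle v_l,S_{l+1}(x_{\le l},z_{l+1})\rangle. \tag{1}$$
Define
$$A_l=\nabla^2_{z_{l+1}}L_{l+1},\qquad b_l=\nabla_{z_{l+1}}f_l,\qquad B_l=b_l+A_lv_l.$$
Then $A_l$ is symmetric and
$$S_l=(\nabla_{x_l}L_l,\ B_l,\ S_{l+1}). \tag{2}$$
Lemma A.3 shows that $\nabla_{x_1}L_1=\nabla\Phi$ wherever $B_1$ and $S_2$ vanish, even if the matrices $A_l$ are singular.

### 3.3 Assumptions

Let $D_y^i$ denote the $i$-th derivative with respect to $y$. Fix an integer $p\ge1$. The basic case is $p=1$, and larger $p$ describes extra smoothness in the lower variables, as in [5].

**Assumption 3.1 (Smoothness).** For each $j$:

1. $\|\nabla_{x_{>j}}f_j\|\le\ell$;
2. $D_y^i\nabla f_j$ is $\ell$-Lipschitz in $x$ for $0\le i\le j-1$;
3. $D_y^i\nabla f_j$ is $\ell$-Lipschitz in $y$ for $j\le i\le j+p-2$.

For $m=2$ and $p=1$ this is the usual assumption [4].

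**Assumption 3.2 (PL lower levels).** For $l=m,\dots,2$ and every $x_{<l}$:

1. $F_l(x_{<l},\cdot)$ attains its minimum and satisfies $\|\nabla_{x_l}F_l\|^2\ge2\mu(F_l-\min_{x_l}F_l)$;
2. $f_{l-1}(x_{<l},\cdot)$ is constant on $Y_l(x_{<l})$.

Moreover, $F_l(0)-\inf_{x_l}F_l(0,x_l)\le\Delta$ for every $l\ge1$.

Differentiability of $F_l$ is automatic, by Lemma A.3. Strong convexity of the reduced losses implies items 1 and 2.

For two levels, item 2 also follows from the condition of [1, 12] that $f_2+\gamma f_1$ is $\mu$-PL for all small $\gamma>0$. Indeed, for two minimizers $y,y'$ of $f_2(x_1,\cdot)$, that condition gives $\gamma(f_1(x_1,y)-f_1(x_1,y'))\le\gamma^2\ell^2/(2\mu)$, and we let $\gamma\to0$.

**Assumption 3.3 (Heavy-tailed noise).** Level $j$ has a tail index $s_j\in(1,2]$ and a noise order $\nu_j\in\{0,\dots,j\}$. On each worker, the noise
$$e(x)=\nabla f_j^{(k)}(x;\xi)-\nabla f_j^{(k)}(x)$$
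has mean zero. For $0\le i\le\min\{\nu_j,j-1\}$, the derivative $D_y^ie$ exists and is continuous if $i\ge1$. For these $i$ and all unit vectors $u_1,\dots,u_i$,
$$\mathbb E\|D_y^ie(x)[u_1,\dots,u_i]\|^{s_j}\le\sigma^{s_j}.$$
If $\nu_j=j$, then also
$$\mathbb E\|(D_y^ie(x)-D_y^ie(x'))[u_1,\dots,u_i]\|^{s_j}\le\sigma^{s_j}\|x-x'\|^{s_j}.$$

Thus $\nu_j=0$ is the plain moment condition, and $\nu_j=j$ says that samples are, on average, as smooth as item 2 of Assumption 3.1 requires of $f_j$.

**Assumption 3.4 (Network).** The communication graph supports a symmetric doubly stochastic matrix $E$ with $\|E-\mathbf 1\mathbf 1^\top/K\|=\lambda<1$.

No bound on the heterogeneity of the workers is assumed.

**Notations.** Put $q_j=s_j/(s_j-1)$. Write $\mathsf N(g)=g/\|g\|$, with $\mathsf N(0)=0$. The constants $c,C$, and those in $O(\cdot)$, may depend on $m,p,\ell,\mu,\sigma,\Delta$ and the $s_j$. They never depend on $\epsilon$, $K$, $\lambda$ or the dimensions.

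## 4 Decentralized Normalized Lagrangian Descent Algorithm

### 4.1 Algorithm Design

The state $Z$ consists of the blocks $x_l$, the multipliers $v_l$, and vectors $r_l$ that track $B_l$. Each block $a$ has a search direction $G_a$:
$$G_{x_l}=\nabla_{x_l}L_l,\qquad G_{v_l}=A_lr_l,\qquad G_{r_l}=r_l-B_l. \tag{3}$$
By Lemma A.2, these directions are assembled from $O(1)$ *probes*
$$D_y^i\nabla f_j(x)[u_1,\dots,u_i],\qquad 0\le i\le j-1. \tag{4}$$
Here each $u_n$ is a subvector of some $v_l$ or $r_l$, padded with zeros to form a direction in $y$.

We estimate a probe from gradients of one sample. Put
$$g(h;\xi)=h^{-i}\sum_{I\subseteq\{1,\dots,i\}}(-1)^{i-|I|}\,\nabla f_j^{(k)}\Big(x+h\sum_{n\in I}u_n;\ \xi\Big),$$
and use the extrapolation
$$\sum_{n=1}^p(-1)^{n+1}\binom pn g(nh;\xi). \tag{5}$$
Let $\mathcal D_j(Z;\xi)$ collect the estimates (5) of all probes of level $j$. It costs $O(1)$ queries. The batch sizes are set by the exponents
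$$\alpha_j=\begin{cases}2+q_j\Big(1+\dfrac{j-1-\nu_j}{p}\Big),&\nu_j<j,\\[6pt] 1+q_j,&\nu_j=j.\end{cases} \tag{6}$$

**Algorithm 1 (D-NLD).** The inputs are a base step $\eta$, block steps $\eta_a$ and radii $R_a$, with $R_{x_l}=\infty$. Set $Z_0=0$, $h=\eta^{1/p}$, $T=\lceil\eta^{-2}\rceil$ and $n_j=\lceil\eta^{2-\alpha_j}/K\rceil$. For $t=0,\dots,T-1$:

1. *Local estimation.* For each level $j$, each worker draws fresh samples.
   - If $\nu_j<j$, it averages $\mathcal D_j(Z_t;\xi)$ over $n_j$ samples.
   - If $\nu_j=j$ and $\lceil1/\eta\rceil$ divides $t$, it averages $\mathcal D_j(Z_t;\xi)$ over $\lceil\eta^{-q_j}/K\rceil$ samples.
   - Otherwise, it averages $\mathcal D_j(Z_t;\xi)-\mathcal D_j(Z_{t-1};\xi)$ over $n_j$ samples.
2. *Communication.* The workers compute the mean of these vectors along a breadth-first spanning tree. In the first two cases, the mean is the new estimate of the probes. In the third case, it is added to the previous estimate, as in SPIDER [25].
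3. *Update.* Each worker forms $\hat G_a$ from the estimated probes and updates all blocks simultaneously:
$$a\leftarrow(1-\eta_a/R_a)\,a-\eta_a\mathsf N(\hat G_a).$$

The output is $x_1$ at a uniformly random iteration.

For a finite radius, the update is a Frank–Wolfe step on a ball. It keeps the multipliers bounded when they are not unique.

### 4.2 Convergence Rate

**Theorem 4.1.** Under Assumptions 3.1–3.4, there are constant radii for $v_l$ and $r_l$, and step sizes $\eta,\eta_a=\Theta(\epsilon)$, such that Algorithm 1 achieves $\mathbb E\|\nabla\Phi(\hat x_1)\|\le\epsilon$ for all sufficiently small $\epsilon$. Each worker makes
$$O\Big(\epsilon^{-2}+\frac{\epsilon^{-\alpha_j}}{K}\Big)$$
queries to level $j$. The algorithm uses $O\big(\epsilon^{-2}\log(2K)/\sqrt{1-\lambda}\big)$ communication rounds, with messages of $O(\sum_jd_j)$ numbers.

Theorem 5.1 shows that every $\alpha_j$ is optimal. The two theorems have the following consequences.

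1. **Each level has a fixed price.** For $p=1$, $\nu_j=0$ and a common tail index $s$, the complexity is $\Theta(\epsilon^{-2-ms/(s-1)})$. For $s=2$ and general $p$, it is $\Theta(\epsilon^{-4-2(m-1)/p})$.
2. **Smooth noise cancels levels one at a time.** For $s_m=2$, the bottom level can be handled with $O(\epsilon^{-4})$ queries exactly when $\nu_m\ge m-1$, and with $O(\epsilon^{-3})$ queries exactly when $\nu_m=m$.
3. **Depth does not affect the exponent of communication.** Up to the logarithm, the round count has the order of the known single-level lower bound [28]. The speedup at level $j$ is linear for $K\le\epsilon^{2-\alpha_j}$.
4. **The setting of [1] admits the single-level rate.** Take $m=2$ and twice continuously differentiable samples. Read the expected Lipschitz conditions of [1] on sample gradients and Hessians as $s$-th moment bounds. (They are stated for first moments, but the proof in [1] uses the gradient condition in mean square.) Then $\nu_j=j$, and the exponent improves from $5s/(2(s-1))$ to $(2s-1)/(s-1)$.

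### 4.3 Proof Sketch

We first show that the PL error bound passes from one Lagrangian to the next. This replaces the implicit function theorem. We then give each block a potential. The potential of a block moves when certain other blocks move, and its search direction is inaccurate when certain other blocks are inaccurate. Each of these two relations is acyclic, although they order the blocks differently. The step sizes handle the first relation, and the weights of a Lyapunov function handle the second. The resulting inequality involves only the first moment of the estimation error. Appendices A.2–A.5 give the details.

## 5 Lower Bound

**Theorem 5.1.** Fix $m$, $p$, a level $j$, its parameters $s_j,\nu_j$, and positive constants $\mu,\sigma,\Delta$ and $\ell\ge4\mu$. There is $c>0$ such that the following holds for all sufficiently small $\epsilon$ and all $N\ge1$, in dimensions $d_1=O(\epsilon^{-2}\log(N/\epsilon))$ and $d_2=\dots=d_m=1$.

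Suppose that a randomized algorithm makes at most $N$ queries over all workers, of which at most $c\,\epsilon^{-\alpha_j}$ go to level $j$. Then $\mathbb E\|\nabla\Phi(\hat x_1)\|>\epsilon$ on some instance satisfying Assumptions 3.1–3.3.

The theorem holds even if communication is free and each query returns the value and all derivatives of the sampled function. In the hard instance the workers are identical, the reduced lower-level losses are strongly convex, and only level $j$ is noisy. For $p=1$, the derivative bounds in Assumptions 3.1 and 3.3 hold with $D_y$ replaced by the full derivative.

The construction hides a descent direction in a product of bounded functions, one for each level. Minimizing over a level removes one factor. For $p=1$ and $\nu_j<j$, a perturbation of size $\epsilon^{j+1}$ at level $j$ thereby grows to size $\epsilon^2$ at the top.

## 6 Conclusion

We determined the optimal accuracy exponent of stochastic multilevel optimization for every depth, tail index and order of noise smoothness. One single-loop normalized method attains all of these exponents on a network, with nonconvex lower levels. The results are theoretical, and they concern fixed depth and conditioning. The state of the algorithm roughly doubles with each level, and we have not optimized the dependence on $m$ or $\ell/\mu$.

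## Appendix A: Main Proof

Appendices A.1–A.5 prove the upper bound. Appendices A.6 and A.7 prove the lower bound and can be read independently.

### A.1 Supporting Terminology and Lemmas

A point is *$R$-bounded* if its blocks $v_l$ and $r_l$ have norm at most $R$. There is no restriction on $x$. In Lemmas A.2 and A.3, constants may also depend on $R$.

**Lemma A.1.**

1. [26] If a $\mu$-PL function $F$ has a Lipschitz gradient and attains its minimum, then $\operatorname{dist}(x,\arg\min F)\le\|\nabla F(x)\|/\mu$.
2. ([21], with Jensen's inequality.) For vector martingale differences $X_n$ and $s\in(1,2]$,
$$\mathbb E\Big\|\sum_nX_n\Big\|\le2\sqrt2\Big(\sum_n\mathbb E\|X_n\|^s\Big)^{1/s}.$$
3. (Compare [27].) For all vectors $g,\hat g$, we have $\langle g,\mathsf N(\hat g)\rangle\ge\|\hat g\|-\|g-\hat g\|\ge\|g\|-2\|g-\hat g\|$.

**Lemma A.2.** The vectors $\nabla L_l$ and $A_lr_l$ are sums of $O(1)$ zero-padded subvectors of probes (4). On the set of $R$-bounded points, $\nabla L_l$ and $A_l$ are $C$-Lipschitz, and $\|A_l\|,\|B_l\|\le C$.

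*Proof.* We claim that $L_l$ is a sum of $O(1)$ terms $D_y^if_j(x)[u_1,\dots,u_i]$ with $0\le i\le j-l$, where the $u_n$ are padded subvectors of multipliers. This is clear for $l=m$. Differentiating such a term along $v_l$, as in (1), either adds one derivative in $y$ or replaces one $u_n$ by a subvector of $v_l$. The claim follows by induction. The function $\langle r_l,S_{l+1}\rangle$ has the same form, and its gradient in $z_{l+1}$ is $A_lr_l$.

The gradient of such a term in $x$ is a probe of order $i$. Its gradient in $u_n$ is a subvector of a probe of order $i-1$. By Assumption 3.1, $D_y^i\nabla f_j$ is Lipschitz for $i\le j-1$ and bounded for $1\le i\le j-1$. Hence every probe is Lipschitz on $R$-bounded points. This gives both Lipschitz claims. Finally, $A_l$ is a derivative of the Lipschitz map $S_{l+1}$, and $\|b_l\|\le\ell$. ∎

### A.2 Characterizing Interdependence between Levels

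**Lemma A.3.** For every $R$, the following statements hold.

(a) Let $l<m$. At an $R$-bounded point with $S_{l+1}=0$, we have $b_l\in\operatorname{range}(A_l)$, and the pseudoinverse satisfies $\|A_l^+\|\le C$.

(b) The function $F_l$ has a $C$-Lipschitz gradient. At $R$-bounded points,
$$\|\nabla_{x_{\le l}}L_l-\nabla F_l(x_{\le l})\|\le C(\|S_{l+1}\|+\|B_l\|),$$
where the right side is zero for $l=m$.

(c) Let $l\ge2$ and fix $x_{<l}$. Every zero of $S_l(x_{<l},\cdot)$ has $x_{\ge l}\in Y_l(x_{<l})$. Every $R$-bounded $z_l$ is within $C\|S_l\|$ of a $C$-bounded zero.

*Proof.* We use downward induction on $l$, for all $R$ at once. For $l=m$, use Assumption 3.1 and Lemma A.1(1). Now let $l<m$, assume (c) for $l+1$, and abbreviate $\theta=x_{\le l}$, $z=z_{l+1}$ and $v=v_l$.

(a) Let $u$ be a unit vector. As $t\downarrow0$, we have $S_{l+1}(\theta,z+tu)=tA_lu+o(t)$. By (c), there are zeros $z^t$ with
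$$\|z+tu-z^t\|\le Ct\|A_lu\|+o(t).$$
Thus $(z^t-z)/t$ has a limit point $u'$ with $\|u-u'\|\le C\|A_lu\|$.

The map $S_{l+1}$ vanishes at both $z$ and $z^t$, so $A_lu'=0$. By (c) and Assumption 3.2, $f_l$ takes the same value at these points, so $\langle b_l,u'\rangle=0$.

It follows that $\operatorname{dist}(u,\ker A_l)\le C\|A_lu\|$, which bounds $A_l^+$. If $u\in\ker A_l$, then $u=u'$, so $b_l\perp\ker A_l$. Since $A_l$ is symmetric, $b_l$ lies in its range.

(b) Call $(\theta,z,v)$ *exact* if $S_{l+1}$ and $B_l$ vanish there. Given any $R$-bounded point, take the zero $z'$ provided by (c), and set
$$v'=v-A_l(\theta,z')^+B_l(\theta,z',v).$$
By (a) and Lemma A.2, the point $(\theta,z',v')$ is exact and $C$-bounded, and
$$\|(z,v)-(z',v')\|\le C\big(\|S_{l+1}(\theta,z)\|+\|B_l(\theta,z,v)\|\big). \tag{7}$$
In particular, starting from zero multipliers shows that every $\theta$ has a uniformly bounded exact point.

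Let $(\theta,z,v)$ be exact, and let $\theta'$ be arbitrary. Applying (7) at $(\theta',z,v)$ gives an exact point over $\theta'$ within $C\|\theta'-\theta\|$ of $(\theta,z,v)$. At exact points, $L_l=F_l$ and the gradient of $L_l$ in $(z,v)$ is zero. Taylor's formula therefore gives
$$F_l(\theta')=F_l(\theta)+\langle\nabla_\theta L_l(\theta,z,v),\theta'-\theta\rangle+O(\|\theta'-\theta\|^2).$$
So $\nabla F_l=\nabla_\theta L_l$ at every exact point. Comparing the two exact points shows that $\nabla F_l$ is Lipschitz. The inequality in (b) follows from (7) and Lemma A.2.

(c) By (2) and (b), $\|\nabla_{x_l}F_l\|\le C\|S_l\|$. If $S_l=0$, the PL condition shows that $x_l$ is a minimizer, and the first claim follows by induction.

For the second claim, use Lemma A.1(1) to move $x_l$ by at most $C\|S_l\|$ to a minimizer. This changes $S_{l+1}$ and $B_l$ by at most a constant times the same amount. Now apply (7). At the resulting exact point, $\nabla_{x_l}L_l=\nabla_{x_l}F_l=0$, so it is a zero of $S_l$. ∎

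### A.3 Bounding the Progress of One Iteration

**Radii.** If $\eta_a\le R_a$, the update preserves $\|a\|\le R_a$ and moves $a$ by at most $2\eta_a$. We choose $R_{v_l}$ for $l=m-1,\dots,1$ in turn.

Suppose the multipliers $v_i$ with $i>l$ lie in their balls. Lemma A.3(c) gives a $C$-bounded zero $z'$ of $S_{l+1}$ within $C\|S_{l+1}\|$ of $z_{l+1}$. Let $v^\circ=-A_l^+b_l$, evaluated at $z'$. By Lemma A.3(a), we can fix a constant $R_{v_l}\ge1$ such that always $\|v^\circ\|\le R_{v_l}/2$.

At $z'$, we have $b_l+A_lv^\circ=0$. Also $B_l$ lies in the range of $A_l$ there, so $\|A_lB_l\|\ge c\|B_l\|$. By Lemma A.2, at the original point we get
$$\|b_l+A_lv^\circ\|\le C\|S_{l+1}\|,\qquad \|A_lB_l\|\ge c\|B_l\|-C\|S_{l+1}\|. \tag{8}$$
Finally, fix a constant $R_{r_l}\ge1$ such that always $\|B_l\|\le R_{r_l}/2$. None of these choices depends on the step sizes.

**Potentials.** Each block $a$ has a potential $P_a\ge0$, a gradient $g_a=\nabla_aP_a$ and a residual $\rho_a$:

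| $a$ | $P_a$ | $g_a$ | $\rho_a$ |
|---|---|---|---|
| $x_l$ | $F_l-\inf_{x_l}F_l$ | $\nabla_{x_l}F_l$ | $\lVert\nabla_{x_l}F_l\rVert$ |
| $v_l$ | $\frac12\lVert B_l\rVert^2$ | $A_lB_l$ | $\lVert B_l\rVert$ |
| $r_l$ | $\frac12\lVert r_l-B_l\rVert^2$ | $r_l-B_l$ | $\lVert r_l-B_l\rVert$ |

All residuals are Lipschitz. By (2), Lemma A.3(b) and induction,
$$\|S_l\|\le C\sum_{i\ge l}(\rho_{x_i}+\rho_{v_i}),\qquad\text{with }\rho_{v_m}=0. \tag{9}$$

We order the blocks in two ways.

- From *slow* to *fast*: $x_1,\dots,x_m,\ v_{m-1},\dots,v_1,\ r_1,\dots,r_{m-1}$.
- From *early* to *late*: $x_1,v_1,r_1,\ x_2,v_2,r_2,\ \dots,\ x_m$.

Let $o(a)$ and $o'(a)$ be the positions of $a$ in these lists. The potential $P_a$ depends only on $a$ and on slower blocks.

**Lemma A.4.** Let $M$ be a sufficiently large constant. Set $\eta_a=M^{o(a)}\eta$ and $\mathcal V=\sum_aM^{o'(a)-o(a)}P_a$. If $\eta$ is small enough, every iteration satisfies
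$$\mathcal V(Z_{t+1})-\mathcal V(Z_t)\le-c\eta\|\nabla\Phi(x_{1,t})\|+C\eta\big(\|\hat G_t-G(Z_t)\|+\eta\big).$$

*Proof.* Until the last step, all constants are independent of $M$.

*First step: moving the block itself.* Each $P_a$ has a Lipschitz gradient in $a$. By Lemma A.1(3), updating only $a$ changes $P_a$ by at most
$$-\eta_a\Big(\|g_a\|+\frac{\langle g_a,a\rangle}{R_a}\Big)+2\eta_a\|G_a-g_a\|+2\eta_a\|\hat G_a-G_a\|+C\eta_a^2. \tag{10}$$
We bound the first two terms for each type of block.

For $a=x_l$, the parenthesis equals $\rho_a$. Lemma A.3(b) gives $\|G_a-g_a\|\le C(\|S_{l+1}\|+\rho_{v_l})$.

For $a=v_l$, put $B^\circ=b_l+A_lv^\circ$. By (8) and the boundedness of $B_l$,
$$\langle g_a,v_l\rangle=\langle g_a,v^\circ\rangle+\langle B_l,B_l-B^\circ\rangle\ge-\tfrac12R_a\|g_a\|-C\|S_{l+1}\|.$$
Using (8) again, the parenthesis is at least $c\rho_a-C\|S_{l+1}\|$. Also $\|G_a-g_a\|=\|A_l(r_l-B_l)\|\le C\rho_{r_l}$.

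For $a=r_l$, we have $\langle g_a,r_l\rangle\ge\langle g_a,B_l\rangle\ge-\frac12R_a\|g_a\|$. The parenthesis is at least $\rho_a/2$, and $G_a=g_a$.

By (9), in every case (10) is at most
$$\eta_a\Big(-c\rho_a+C\sum_{a'\text{ later than }a}\rho_{a'}+2\|\hat G_a-G_a\|+C\eta_a\Big). \tag{11}$$

*Second step: moving the slower blocks.* Moving the slower blocks by a distance $\delta$ increases $P_a$ by at most $C(\rho_a\delta+\delta^2)$. For $v_l$ and $r_l$, this holds because $P_a=\rho_a^2/2$.

For $x_l$ with $l\ge2$, let $x_{<l}$ move to $x'_{<l}$, and let $\bar x_l$ be a minimizer of $F_l(x_{<l},\cdot)$ nearest to $x_l$. Smoothness and the PL condition give
$$\begin{aligned}
P_a(x'_{<l},x_l)&=\big[F_l(x'_{<l},x_l)-F_l(x'_{<l},\bar x_l)\big]+P_a(x'_{<l},\bar x_l)\\
&\le P_a(x_{<l},x_l)+C\delta\|x_l-\bar x_l\|+C\delta^2.
\end{aligned}$$
Lemma A.1(1) gives $\|x_l-\bar x_l\|\le\rho_a/\mu$, as required. The block $x_1$ has no slower blocks.

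In one iteration $\delta\le C\eta_a/M$, and the first step changes $\rho_a$ by $O(\eta_a)$. For large $M$, the bound (11) therefore holds for the full update, with $c$ halved and $C$ enlarged.

*Third step: summing.* Multiply (11) by $M^{o'(a)-o(a)}$ and sum over $a$. The coefficient of $\rho_a$ is at most
$$\eta\Big(-cM^{o'(a)}+C\sum_{i<o'(a)}M^i\Big).$$
For large $M$, this is at most $-c\eta/2$. Since $\rho_{x_1}=\|\nabla\Phi\|$, the lemma follows. ∎

### A.4 Bounding Gradient Errors

**Lemma A.5.** For every $t$, $\mathbb E\|\hat G_t-G(Z_t)\|\le C\eta$.

*Proof.* It suffices to treat one probe, of order $i$ and level $j$. Drop the subscript $j$ from $s,q,\nu,n$.

*Bias.* Averaging $g(h;\xi)$ over samples and workers gives
$$\bar g(h)=\int_{[0,1]^i}D_y^i\nabla f_j\big(x+h(t_1u_1+\dots+t_iu_i)\big)[u_1,\dots,u_i]\,dt. \tag{12}$$
The probe equals $\bar g(0)$. Since $i+p-1\le j+p-2$, the $(p-1)$-th derivative of $\bar g$ is $C$-Lipschitz. Its $p$-th forward difference is therefore $O(h^p)$. So (5) has bias $O(h^p)=O(\eta)$.

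*Noise when $\nu<j$.* Let $\mathcal E(Z)$ be the expression (5) with the noise $e$ in place of the sampled gradient. Write $\min\{i,\nu\}$ of the $i$ differences as integrals, as in (12), and bound the others by the triangle inequality. Minkowski's inequality and Assumption 3.3 give
$$(\mathbb E\|\mathcal E(Z)\|^s)^{1/s}\le Ch^{-(j-1-\nu)}.$$
By Lemma A.1(2) and (6), the mean of $Kn$ independent terms has expected norm at most
$$Ch^{-(j-1-\nu)}(Kn)^{-1/q}\le C\eta.$$

*Noise when $\nu=j$.* Now all $i$ differences can be written as integrals. Multilinearity in the $u$'s and Assumption 3.3 give
$$\mathbb E\|\mathcal E(Z)\|^s\le C,\qquad \mathbb E\|\mathcal E(Z)-\mathcal E(Z')\|^s\le C\|Z-Z'\|^s.$$
A restart uses at least $\eta^{-q}$ samples in total, so its expected error is $O(\eta)$.

The error added since the last restart is a sum of at most $Kn/\eta$ martingale differences. Each has $s$-th moment at most $(C\eta/(Kn))^s$, because $\|Z_t-Z_{t-1}\|\le C\eta$. By Lemma A.1(2), the expected norm of the sum is at most
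$$C\eta^{1-1/s}(Kn)^{-1/q}\le C\eta.$$
Here we used $Kn\ge\eta^{1-q}$ and $(q-1)/q=1/s$. ∎

### A.5 Proof of Theorem 4.1

We have $\mathcal V\ge0$, and $\mathcal V(Z_0)\le C$ by Assumption 3.2 and Lemma A.2. Summing Lemma A.4 and applying Lemma A.5 gives
$$\frac1T\sum_{t<T}\mathbb E\|\nabla\Phi(x_{1,t})\|\le C\Big(\frac1{\eta T}+\eta\Big)\le C\eta.$$
Take $\eta$ to be a sufficiently small constant multiple of $\epsilon$.

Ordinary iterations use $O(Tn_j)$ queries to level $j$ on each worker. When $\nu_j=j$, restarts add $O(\eta T\lceil\eta^{-q_j}/K\rceil)$ queries. Both counts are $O(\epsilon^{-2}+\epsilon^{-\alpha_j}/K)$.

Each iteration takes a number of rounds at most twice the diameter of the graph. We bound the diameter as in [29]. A scaled Chebyshev polynomial $\chi$ of degree $O(\log(2K)/\sqrt{1-\lambda})$ satisfies $\chi(1)=1$ and $|\chi|<1/K$ on $[-\lambda,\lambda]$. Then $\|\chi(E)-\mathbf 1\mathbf 1^\top/K\|<1/K$, so every entry of $\chi(E)$ is positive. The diameter is therefore at most the degree of $\chi$. ∎

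### A.6 A Chain with a Bounded Frontier Term

We construct a chain function in which the information about the next direction is carried by a uniformly bounded term.

Fix a smooth nonincreasing function $\beta_0:\mathbb R\to[0,1]$ such that $\beta(w)=\beta_0(\|w\|^2)$ equals $1$ for $\|w\|\le1/4$ and $0$ for $\|w\|\ge1/3$. The derivatives of $\beta$ have bounds independent of the dimension.

Let $\delta>0$ be a small absolute constant. Choose a smooth nondecreasing $\varphi:\mathbb R\to[0,1]$ with
$$\varphi(t)=0\ \text{ for }t\le\delta/4,\qquad \varphi(t)=\min\{3t/2,1\}\ \text{ for }t\in[\delta/2,0.6]\cup[0.7,\infty).$$
Put $\Lambda(t)=\int_0^t\varphi$.

From now on, $T$ denotes the length of the chain. For unit vectors $u_1,\dots,u_T\in\mathbb R^{d_0}$ and $w=(w_1,\dots,w_T)\in\mathbb R^{d_0T}$, define
$$V_i(w_i)=\tfrac12\|w_i\|^2-\beta(w_i/8)\,\Lambda(\langle w_i,u_i\rangle),$$
$$H_i(w)=-\delta\,\beta(w_1-u_1,\dots,w_{i-1}-u_{i-1},w_i)\,\langle w_i,u_i\rangle.$$
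Let $V=\sum_iV_i$, $H=\sum_iH_i$ and $\Psi=V+H$.

The closed supports of the $H_i$ are disjoint. Indeed, $H_i$ requires $\|w_i\|\le1/3$, while every later term requires $\|w_i-u_i\|\le1/3$. So $H$ and each of its derivatives are bounded independently of $T$ and $d_0$. In particular, $\|\nabla H\|\le C_0\delta$, where $C_0$ does not depend on $\delta$.

The Hessian of $V$ is block diagonal and bounded by an absolute constant. Finally, $\Psi(0)=0$ and $\Psi\ge-3T$.

**Lemma A.6.** If $\delta$ is small enough, then $\|\nabla\Psi(w)\|\le\delta/4$ implies $\|w_T-u_T\|\le1/4$.

*Proof.* Put $\gamma_i=\|\nabla V_i(w_i)\|$ and $C_1=C_0+1$. Then $\sum_i\gamma_i^2\le(C_1\delta)^2$. Choose $\delta$ with $3C_1\delta+\delta/2<1/4$.

If $\|w_i\|\ge2$, the radial derivative of $V_i$ is at least $\|w_i\|-1\ge1$. This uses that $\beta$ is radially nonincreasing, $\Lambda\ge0$ and $0\le\varphi\le1$. Hence $\|w_i\|<2$ for all $i$. Writing $t=\langle w_i,u_i\rangle$, we get the orthogonal decomposition
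$$\nabla V_i(w_i)=(w_i-tu_i)+(t-\varphi(t))u_i.$$
The definition of $\varphi$ gives
$$|t|\le2|t-\varphi(t)|+\delta/2\quad(t\le1/2),\qquad |t-1|\le2|t-\varphi(t)|\quad(t>1/2).$$
In the first case, call the block *low*; it satisfies $\|w_i\|\le3\gamma_i+\delta/2$. In the second case, $\|w_i-u_i\|\le3\gamma_i$.

Suppose that some block is low, and let $i$ be the first one. The argument of $\beta$ in $H_i$ then has norm at most $3C_1\delta+\delta/2<1/4$. So $H=-\delta\langle w_i,u_i\rangle$ near $w$. Since $t-\varphi(t)\le\delta/2$ for $t\le1/2$,
$$\langle\nabla_{w_i}\Psi(w),u_i\rangle=t-\varphi(t)-\delta\le-\delta/2.$$
This contradicts the hypothesis. So no block is low, and $\|w_T-u_T\|\le3\gamma_T\le1/4$. ∎

### A.7 Proof of Theorem 5.1

Multiplying all losses by a constant, we may assume $\mu=1/2$ and $\ell\ge2$.

**First step: the instance.** Choose scales $\tau\le\tau'\le1$ as follows.

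- If $\nu_j<j$, let $\tau=M\epsilon$ and $\tau'=\tau^{1/p}$, where $M$ is a large constant.
- If $\nu_j=j$, let $\tau=\tau'=1$.

Put $\omega=8\epsilon\tau/\delta$ and $T=\lfloor\Delta/(3\omega)\rfloor$. Let $\psi(t)=t\beta(t)$, which has compact support and equals $t$ on $[-1/4,1/4]$. For scalars $x_2,\dots,x_m$, define
$$Q_l=\omega H(x_1/\tau)\prod_{i=2}^l\tau'\psi(x_i/\tau'),\qquad 1\le l\le j.$$
Below level $j$, set $f_l=x_l^2/2$. If $j=1$, set $f_1=\omega V(x_1/\tau)+Q_1$. If $j\ge2$, set
$$f_1=\omega V(x_1/\tau)-x_2,\qquad f_l=\tfrac12x_l^2-x_{l+1}\ \ (1<l<j),\qquad f_j=\tfrac12x_j^2+Q_j.$$

**Second step: the reduced losses.** We claim that $F_l=x_l^2/2+Q_l$ for $2\le l\le j$. This holds for $l=j$. Suppose it holds for $l$. Then
$$\partial_{x_l}F_l=x_l+Q_{l-1}\psi'(x_l/\tau').$$
Since $|Q_{l-1}|/\tau'=O(\epsilon)$, the function $F_l$ is $\frac12$-strongly convex in $x_l$ for small $\epsilon$. Its minimizer is $x_l=-Q_{l-1}$, because $\psi'(x_l/\tau')=1$ there. Substituting into $f_{l-1}$ proves the claim for $l-1$ if $l>2$. At the top it gives
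$$\Phi(x_1)=\omega\Psi(x_1/\tau).$$

Assumption 3.2 holds. The lower-level gaps at the origin vanish because $H(0)=0$, and the top-level gap is at most $3\omega T\le\Delta$. By Lemma A.6, with $w=x_1/\tau$,
$$\|\nabla\Phi(x_1)\|\le2\epsilon\quad\Longrightarrow\quad\|w_T-u_T\|\le1/4. \tag{13}$$

**Third step: smoothness and noise.** Differentiate $Q_j$ in $n$ arbitrary unit directions and in $i$ unit directions of $y$. Since $\tau\le\tau'$, the result is
$$O\big(\epsilon\,\tau^{1-n}(\tau')^{\,j-1-i}\big), \tag{14}$$
with a constant independent of $M$.

Assumption 3.1 concerns $n=2$ with $i\le j-1$, and $n=1$ with $i\le j+p-1$. Since $(\tau')^p=\tau$, the bound (14) is $O(\epsilon/\tau)$ in both cases. The Hessian of $\omega V(x_1/\tau)$ is also $O(\epsilon/\tau)$. So Assumption 3.1 holds for large $M$ and small $\epsilon$.

A sample of level $j$ is a vector $\xi\in\{0,1\}^T$ of independent Bernoulli variables with mean $\pi$. The sampled loss is $f_j$ with $H$ replaced by
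$$\sum_{i=1}^T\frac{\xi_i}{\pi}H_i.$$
It is unbiased at every point. All other levels are noiseless.

Near any point, at most one $H_i$ is nonzero, and $(\mathbb E|\xi_i/\pi-1|^{s_j})^{1/s_j}\le2\pi^{-1/q_j}$. We choose $\pi$ using (14).

- If $\nu_j<j$, use $n=1$ and $i\le\nu_j$. Assumption 3.3 holds with $\pi=C\big(\epsilon(\tau')^{j-1-\nu_j}\big)^{q_j}$. Here $T=\Theta(\epsilon^{-2})$.
- If $\nu_j=j$, all the relevant derivatives are $O(\epsilon)$. Assumption 3.3 holds with $\pi=C\epsilon^{q_j}$, and its Lipschitz condition follows by integrating along a segment. Here $T=\Theta(\epsilon^{-1})$.

In both cases $\pi\le1$ for small $\epsilon$, and $T/\pi=\Theta(\epsilon^{-\alpha_j})$.

When $p=1$ we have $\tau=\tau'$. Then (14) treats all directions alike, so the same bounds hold for full derivatives.

**Fourth step: the information available to the algorithm.** Draw $u_1,\dots,u_T$ independently and uniformly from the unit sphere. Suppose that the algorithm makes at most $T/(4\pi)$ queries to level $j$.

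We run it against a simulated oracle with a counter $J$, initially $0$. If $J<T$ and a query to level $j$ uses a sample with $\xi_{J+1}=1$, the counter increases by one. The oracle then answers the query with the terms $\Lambda(\langle w_i,u_i\rangle)$ and $H_i$ deleted for all $i>J$. Its answers thus depend on the hidden vectors only through $u_1,\dots,u_J$.

Consider a query or the output, and let $J$ be the value of the counter just before it. Call it *lucky* if some $i>J$ satisfies
$$\|w_i\|\le3\quad\text{and}\quad\langle w_i,u_i\rangle\ge\delta/4.$$
At a query that is not lucky, the true and simulated functions agree in a neighborhood, for three reasons.

- The terms $\beta(w_i/8)\Lambda(\langle w_i,u_i\rangle)$ with $i>J$ vanish nearby.
- The terms $H_i$ with $i\ge J+2$ vanish nearby, since their supports require $\|w_{J+1}-u_{J+1}\|\le1/3$.
- The term $H_{J+1}$ occurs only at level $j$. There it is either multiplied by zero or kept by the simulation.

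In the simulation, the vectors $u_i$ with $i>J$ are uniform given the past. A uniform unit vector $u$ satisfies $\Pr(\langle u,u'\rangle\ge t)\le e^{-d_0t^2/2}$ for every fixed unit vector $u'$. So the probability that some query or the output is lucky is at most
$$(N+1)\,T\,e^{-d_0\delta^2/288}.$$
This is at most $1/8$ for a suitable $d_0=O(\log(N/\epsilon))$.

Each query to level $j$ increases the counter with conditional probability at most $\pi$. Indeed, the bit $\xi_{J+1}$ of the chosen sample has either been inspected and found to be zero, or has never been used. This covers adaptive reuse of samples. By Markov's inequality, the counter reaches $T$ with probability at most $1/4$.

With probability at least $5/8$, therefore, nothing is lucky and the counter ends below $T$. On this event the true and simulated runs coincide, and the output has $\|w_T-u_T\|>1/4$. By (13),
$$\mathbb E\|\nabla\Phi(\hat x_1)\|\ge\tfrac58\cdot2\epsilon>\epsilon.$$
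This expectation includes the draw of $u_1,\dots,u_T$, so the same inequality holds for some fixed choice of these vectors. ∎
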